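\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\HL}{\mathsf{H}}
\newcommand{\Ex}{\operatorname{Ex}}
\newcommand{\Not}{\operatorname{Not}}

\title{A Smooth, Sound and Complete Differentiable Logic\\ for First-Order Specifications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A differentiable logic (DL) turns a logical specification into a loss function. \'Slusarz et al.\ gave DLs a common first-order language, LDL, and proved several of them sound. None was shown to be complete, and none of the sound ones has smooth losses. We construct a DL that is sound and complete for the whole first-order language, with negation and arbitrary alternation of real quantifiers. For networks built from ReLU, sigmoid, tanh, softplus and softmax, it gives every specification an infinitely differentiable loss. It uses one auxiliary real parameter, which we prove necessary, and we characterise the families of activation functions for which such a DL exists. The logic has every logical and geometric property considered in LDL except idempotence, which is incompatible with the others. On a large positive fragment no parameter is needed. There we also find the exact exponents at which power-mean quantifiers become complete and $k$ times continuously differentiable.
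\end{abstract}

\section{Introduction}

Property-driven training asks a neural network to satisfy a specification as well as to fit its data. The specification reaches the optimiser through a \emph{differentiable logic} (DL), which translates formulae into real-valued losses. \'Slusarz et al.~\cite{LDL} placed the known DLs in one first-order language, the Logic of Differentiable Logics (LDL). Their main theorems say that the G\"odel DL, the product DL and negation-free DL2~\cite{DL2} are \emph{sound}: when the loss takes its best value, the specification holds.

Two specifications will serve as examples. A network $f_w$ with weights $w$ is \emph{robust} at $\hat x$ if
\begin{equation}\label{eq:robust}
\forall x.\ |x-\hat x|\le\epsilon\ \Rightarrow\ |f_w(x)-f_w(\hat x)|\le\delta ,
\end{equation}
and it \emph{covers} a box $B'$ of outputs from a box $B$ of inputs if
\begin{equation}\label{eq:cover}
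\forall y\in B'.\ \exists x\in B.\ f_w(x)=y .
\end{equation}
In each case we want a smooth function of $w$ that vanishes exactly when the specification holds. Maxima and minima over $x$ need not be differentiable. Ordinary averages overlook sets of measure zero, and the witnesses in~\eqref{eq:cover} typically form such a set.

The first problem is therefore \emph{to interpret real quantifiers so that the loss is sound, complete and smooth at once}. For finite conjunctions and disjunctions this can be done~\cite{Shapiro,GMSR}. In first-order logic, the sound semantics of~\cite{LDL,SFO} are not smooth. The quantitative adequacy theorem of Capucci et al.~\cite{QLL} is propositional, and its authors leave quantifiers to future work.

The second problem is \emph{to cover the whole language}. A continuous loss has a closed zero set, whereas negation, strict comparisons and unbounded existential quantifiers define sets that are not closed. Adding a margin $c>0$ to strict comparisons does not restore completeness: it turns the true formula $\forall x.\ 0<x\lor x\le 0$ into one that is false for every $c$.

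The third problem, posed in~\cite{LDL}, is \emph{to find a DL with an optimal combination of logical and geometric properties}, including quantifiers that commute with the connectives.

We solve these three problems. After fixing the syntax (Section~\ref{sec:syntax}), we define a \emph{harmonic DL} $\HL$ for positive formulae and an extension $\HL^*$ to all formulae, whose losses take one extra parameter $c\in(0,1]$ (Section~\ref{sec:semantics}). Section~\ref{sec:sc} proves that $\HL$ is smooth, sound and complete. It ends with our main result, Theorem~\ref{th:main}: \emph{for standard networks, the $\HL^*$-loss of a true formula is zero for all small $c$, and that of a false formula is at least a positive multiple of $1/c$}. Both the parameter and our tameness hypothesis on the networks are shown to be necessary. Section~\ref{sec:props} treats the third problem.

The operations of $\HL$ are known: they are the sums and integral means of quantitative logic~\cite{Capucci,QLL}. What is new is the proof that, with suitable comparisons, they are exact and smooth under any nesting, and the extension to the whole language.

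\section{Background}

\subsection{Probability Distributions}

A \emph{box} is a product of compact intervals of positive length. As in LDL, every quantified variable $x$ comes with a probability distribution $\mu_x$ on its domain. If the domain is $\R^d$, we require full support and finite moments of all orders, as for a Gaussian. If it is a box $B\subseteq\R^d$, we require a density bounded below by a positive constant. In the latter case there is $b>0$ with
\begin{equation}\label{eq:ball}
\mu_x\{x\in B:|x-x_0|\le r\}\ge b\,r^d\qquad(x_0\in B,\ 0<r\le1).
\end{equation}

\subsection{Regular Functions}

For functions of $z\in\R^n$ we write $F\lesssim G$ if $F(z)\le C(1+|z|)^NG(z)$ for some constants $C,N$.

\begin{definition}[Regularity]
A function $t:\R^n\to\R$ is \emph{$0$-regular} if its Lipschitz constant on the ball $|z|\le R$ is bounded by a polynomial in $R$. For $k\ge1$, it is \emph{$k$-regular} if it is $C^k$ and $|\partial^\alpha t|\lesssim1$ for $|\alpha|\le k$. It is \emph{$\infty$-regular} if it is $k$-regular for all $k$.
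\end{definition}

Each class contains the polynomials and is closed under composition. Every $k$-regular function is $0$-regular, and every $0$-regular $t$ satisfies $|t|\lesssim1$. ReLU is $0$-regular. The sigmoid, tanh, softplus and the components of softmax are $\infty$-regular. So is
\[
\kappa(s)=e^{-1/s}\ \ (s>0),\qquad \kappa(s)=0\ \ (s\le0),
\]
each of whose derivatives is bounded.

\subsection{Definable Sets}\label{sec:omin}

A set is \emph{$\sigma$-compact} if it is a countable union of compact sets. All the functions just named are first-order definable in $\R_{\exp}=(\R,+,\times,<,\exp)$, where real constants are allowed. We use two known facts.
\begin{itemize}
\item[(E1)] Every subset of $\R^n$ definable in $\R_{\exp}$ is a finite union of definable locally closed sets, and hence is $\sigma$-compact. This follows from Wilkie's theorem that $\R_{\exp}$ is o-minimal~\cite{Wilkie} and cell decomposition~\cite[Ch.~3]{vdD}.
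\item[(E2)] If $g:\R\to\R$ is definable in $\R_{\exp}$, there is $N$ such that $|g(s)|\le\exp_N(s)$ for all large $s$, where $\exp_N$ is the $N$-fold iterate of $\exp$~\cite{vdDM}.
\end{itemize}

\section{Syntax}\label{sec:syntax}

Fix a countable set $\F$ of $0$-regular functions, the \emph{signature}. Terms are built from real variables and real constants by $+,-,\times$ and the functions in $\F$. A network is a tuple of terms whose variables include its weights. \emph{Formulae} are given by
\[
e::=t\le0\mid t<0\mid e\land e\mid e\lor e\mid\forall x.\,e\mid\exists x.\,e ,
\]
where $x$ ranges over $\R^d$ for some $d=\dim x\ge1$. Bound variables are named apart from the other variables in scope. We write $z$ for the values of the free variables, including the weights.

As in DL2, negation is pushed to the atoms. Thus $\neg(t\le0)$ is $-t<0$, $\neg(t<0)$ is $-t\le0$, and De Morgan's laws give the other cases. Implication and the remaining comparisons are abbreviations; $\top$ is $0\le0$ and $\bot$ is $1\le0$. Every first-order formula of LDL takes this form once its definitions, applications, vector operations and finite quantifiers are unfolded.

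\begin{definition}[Tame signature]
$\F$ is \emph{tame} if the truth set of every formula is $\sigma$-compact.
\end{definition}

By (E1), every signature definable in $\R_{\exp}$ is tame.

\begin{definition}[Positive formulae]
\emph{Positive formulae} are given by
\[
P::=t\le0\mid P\land P\mid P\lor P\mid\forall x.\,P\mid\forall x\in B.\,P\mid\exists x\in B.\,P ,
\]
where $B$ is a box and $t$ may be any $0$-regular function. We call $P$ \emph{bounded} if all its quantifiers range over boxes. The \emph{existential dimension} $d_\exists(P)$ is the largest sum of the dimensions of the existential variables along a branch of the syntax tree. The \emph{universal dimension} $d_\forall(P)$ is defined likewise.
\end{definition}

\begin{example}[Positive specifications]
Formula~\eqref{eq:cover} is positive, with atom $|f_w(x)-y|^2\le0$. For $\epsilon,\delta>0$, continuity of $f_w$ makes~\eqref{eq:robust} equivalent to the positive formula
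\[
\forall x.\ \epsilon^2-|x-\hat x|^2\le0\ \lor\ |f_w(x)-f_w(\hat x)|^2-\delta^2\le0 .
\]
\end{example}

\section{Loss Function Semantics}\label{sec:semantics}

Losses lie in $[0,\infty]$, with $0$ standing for truth, $1/0=\infty$ and $1/\infty=0$. Changing the sign gives the domain $[-\infty,0]$ that LDL uses for DL2.

\subsection{Semantics of Positive Formulae}

A \emph{profile} is a continuous function $\phi:\R\to[0,\infty)$ that is positive exactly on $(0,\infty)$.

\begin{definition}[Harmonic DL]
Given a profile $\phi$, the loss $L_P$ of a positive formula is defined by
\begin{gather*}
L_{t\le0}=\phi(t),\qquad L_{P\land P'}=L_P+L_{P'},\qquad L_{P\lor P'}=\bigl(L_P^{-1}+L_{P'}^{-1}\bigr)^{-1},\\
L_{\forall x.P}(z)=\int L_P(z,x)\,d\mu_x,\qquad
L_{\exists x\in B.P}(z)=\Bigl(\int_B L_P(z,x)^{-1}\,d\mu_x\Bigr)^{-1}.
\end{gather*}
The clause for $\forall$ covers both kinds of domain. We write $\HL$ for the DL with $\phi=\kappa$, and $\HL_p$ for the DL with $\phi(s)=\max(s,0)^p$, where $p\ge1$ is real.
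\end{definition}

All these functions are Borel measurable by Tonelli's theorem. Unless $\HL_p$ is mentioned, $L_P$ refers to $\HL$.

\begin{example}[Loss of a quantified formula]
The loss of~\eqref{eq:cover} is
\[
\int_{B'}\Bigl(\int_B\frac{d\mu_x}{\kappa(|f_w(x)-y|^2)}\Bigr)^{-1}d\mu_y .
\]
A single witness $x$ makes the inner integral diverge, because the denominator vanishes rapidly near it. This is how an integral detects a set of measure zero.
\end{example}

For bounded $P$ we also use the \emph{worst-case violation} $\rho_P$. It is $t$ for the atom $t\le0$, a maximum for $\land$ and $\forall$, and a minimum for $\lor$ and $\exists$. Since boxes are compact, $\rho_P$ is Lipschitz on bounded sets, and $P$ is true at $z$ if and only if $\rho_P(z)\le0$.

\subsection{Semantics of Arbitrary Formulae}

We compile each formula $e$ into a bounded positive formula $e^*$ with one new free variable $c$, the \emph{slack}. A \emph{gauge} is an $\infty$-regular function $\omega:\R\to[0,1]$ that is positive exactly on $(0,\infty)$. The compilation uses two operations on a bounded positive formula $P$.

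\textbf{Rescaling.} In $P$, replace each atom $t(x,c,y)\le0$ by $t^\sharp\le0$, where $y$ lists the other variables and
\[
t^\sharp(x,c,y)=\kappa(c)\,t(x/c,c,y)\ \ (c>0),\qquad t^\sharp(x,c,y)=0\ \ (c\le0).
\]
Call the result $P^\sharp$, and put $\Ex_xP=\exists x\in[-1,1]^d.\,P^\sharp$ with $d=\dim x$. For $c>0$ this says that $P$ holds for some $x\in[-1/c,1/c]^d$.

\textbf{Refutation.} In $P$, rename $c$ to a fresh variable $c'$, exchange $\land$ with $\lor$ and $\forall$ with $\exists$, and then replace each atom $t\le0$ by $c\,\omega(c')-t\le0$. Call the result $\overline P$, and put $\Not_\omega P=\forall c'\in[0,1].\,\overline P$. By induction $\rho_{\overline P}=c\,\omega(c')-\rho_P(z,c')$, so
\begin{equation}\label{eq:not}
\Not_\omega P\text{ is true at }(z,c)\iff\rho_P(z,c')\ge c\,\omega(c')\text{ for all }c'\in[0,1].
\end{equation}

Give each bound variable $x$ a \emph{level} $\ell(x)\in\mathbb N$ larger than the levels of the variables bound in its scope. Like a distribution in LDL, the level is data attached to the variable. Our results hold for every such assignment.

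\begin{definition}[Harmonic DL with slack]
Given gauges $\omega_0,\omega_1,\dots$ and $\omega_\infty$, put
\begin{align*}
(t\le0)^*&=(t\le0), & (t<0)^*&=(t+c\le0),\\
(e_1\land e_2)^*&=e_1^*\land e_2^*, & (e_1\lor e_2)^*&=e_1^*\lor e_2^*,\\
(\exists x.\,e)^*&=\Ex_xe^*, & (\forall x.\,e)^*&=\Not_{\omega_{\ell(x)}}\Ex_x(\neg e)^* .
\end{align*}
All boxes in $e^*$ carry the uniform distribution. The loss of $e$ in the DL $\HL^*$ is
\[
\LL_e(z,c)=\frac{L_{e^*}(z,c)}{c\,\omega_\infty(c)}\qquad(0<c\le1).
\]
\end{definition}

The recursion terminates because $\neg e$ has as many connectives and quantifiers as $e$. The formula $e^*$ has as many atoms as $e$ and at most twice as many quantifiers. In particular, no quantifier elimination takes place.

\section{Properties of the Harmonic DLs}

\subsection{Soundness and Completeness}\label{sec:sc}

\begin{definition}[Soundness and completeness]
A DL is \emph{sound} if a formula is true at $z$ whenever its loss at $z$ is zero, and \emph{complete} if the converse holds. For a DL with slack, ``is zero'' means ``is zero for some $c\in(0,1]$''.
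\end{definition}

We compare losses with Boolean truth, as in~\cite{DL2,Taming}. In~\cite{LDL} they are compared with derivability in the sequent calculus LJ, extended by an oracle for real comparisons. The proofs there apply the rules $\forall$-right and $\exists$-left once the premise is known for every value of the variable. Under that reading, with the usual rules for $\lor$, the two notions agree on formulae whose free variables have been given values. Indeed, the rules preserve truth, and an induction on $e$ derives ${}\vdash e$ when $e$ is true and $e\vdash{}$ when it is false.

\subsubsection{Regularity of the Interpretation}

We need an invariant that records how fast a loss vanishes at its zeros. Its second condition is a weighted form of the flatness condition of~\cite{RSH,Jiang}.

\begin{definition}[Order of flatness]
Let $q\ge1$ be real and let $k$ be an integer with $0\le k<q$. The class $\A(q,k)$ consists of the functions $L:\R^n\to[0,\infty)$ such that
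\begin{itemize}
\item[(A1)] $L^{1/q}$ is $0$-regular;
\item[(A2)] on the open set $\{L>0\}$, $L$ is $C^k$ and $|\partial^\alpha L|\lesssim L^{1-|\alpha|/q}$ for $|\alpha|\le k$.
\end{itemize}
\end{definition}

Each existentially quantified coordinate costs one order of flatness, and the other constructs cost nothing.

\begin{lemma}[Regularity of losses]\label{lem:reg}
Let $P$ be a positive formula with $k$-regular terms, where $0\le k<\infty$. Suppose that $q=p-d_\exists(P)$ satisfies $q\ge1$ and $q>k$. Then, both in $\HL_p$ and in $\HL$, the loss $L_P$ belongs to $\A(q,k)$ and is $C^k$ everywhere.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:reg}.
\end{proof}

\subsubsection{$\HL$ is sound and complete on positive formulae}

\begin{lemma}[Zeros of losses]\label{lem:zero}
Let $P$ be a positive formula.
\begin{enumerate}
\item If $P$ is false at $z$, then for every profile $L_P$ is bounded below by a positive constant near $z$.
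\item If $P$ is true at $z$, then $L_P(z)=0$ in $\HL$, and also in $\HL_p$ when $p\ge d_\exists(P)$.
\end{enumerate}
\end{lemma}
\begin{proof}
By induction on $P$, using Lemma~\ref{lem:reg}; see Appendix~\ref{app:zero}.
\end{proof}

\begin{theorem}[Soundness, completeness and smoothness of $\HL$]\label{th:pos}
A positive formula $P$ is true at $z$ if and only if $L_P(z)=0$. The function $L_P$ is locally Lipschitz. It is $C^k$ if the terms of $P$ are $k$-regular, for $1\le k\le\infty$.
\end{theorem}
\begin{proof}
Combine Lemma~\ref{lem:zero} with Lemma~\ref{lem:reg}, taking $p=d_\exists(P)+k+1$ for each finite $k\ge0$.
\end{proof}

Capucci et al.~\cite{QLL} point out that a loss is rarely exactly zero in practice, so its other values should have a meaning too. In $\HL$ they measure the worst-case violation.

\begin{theorem}[Quantitative soundness and completeness]\label{th:quant}
Let $P$ be a bounded positive formula and $Z$ a compact set. There is $C>0$ such that for all $z\in Z$ and $0<h\le1$:
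\begin{enumerate}
\item if $\rho_P(z)\ge h$, then $L_P(z)\ge C^{-1}h^{2d_\forall(P)}e^{-1/h}$;
\item if $\rho_P(z)\le h$, then $L_P(z)\le C\,h^{-2d_\exists(P)}e^{-1/h}$.
\end{enumerate}
In particular, $1/\log(1/L_P)=\rho_P+O\bigl(\rho_P^2\log(1/\rho_P)\bigr)$ on $Z$ as $\rho_P\downarrow0$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:quant}.
\end{proof}

\subsubsection{Power means have sharp thresholds}

Written in terms of $L_P^{1/p}$, the quantifiers of $\HL_p$ are the power means of exponents $p$ and $-p$~\cite{Capucci}. These reach the maximum and minimum only as $p\to\infty$. Their zeros, however, are already correct at a finite exponent.

\begin{theorem}[Thresholds for $\HL_p$]\label{th:power}
The DL $\HL_p$ is sound on positive formulae. For integers $D\ge0$ and $k\ge1$:
\begin{enumerate}
\item it is complete for all positive $P$ with $d_\exists(P)\le D$ if and only if $p\ge D$;
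\item its losses are $C^k$ for all positive $P$ with $d_\exists(P)\le D$ and $k$-regular terms if and only if $p>D+k$.
\end{enumerate}
\end{theorem}
\begin{proof}
Soundness and sufficiency follow from Lemmas~\ref{lem:zero} and~\ref{lem:reg}. Necessity is shown in Appendix~\ref{app:power}.
\end{proof}

\subsubsection{The whole language needs slack}

\begin{proposition}[Necessity of slack]\label{prop:slack}
Let $T\subseteq\R^2$ be the truth set of $x>0\lor(x=0\land y=0)$. There is no continuous $G:\R^2\to[-\infty,\infty]$ with $T=G^{-1}(S)$ for any set $S$.
\end{proposition}
\begin{proof}
Suppose there were. Then $G(0,0)\in S$ and $G(0,1)\notin S$, so the open interval $J$ between these values is nonempty. Each value in $J$ equals $G(0,y)$ for some $y\in(0,1)$, so $J\cap S=\emptyset$. Fix $y$ with $G(0,y)\in J$. For small $x>0$ we have both $G(x,y)\in J$ and $(x,y)\in T$, a contradiction.
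\end{proof}

So without slack, no continuous DL is sound and complete for all formulae, whichever values it counts as true. Moreover, $x>0$ is equivalent to $\exists u.\,1-xu^2\le0$. Hence neither strict comparisons nor unbounded existential quantifiers can be added to Theorem~\ref{th:pos}.

\subsubsection{$\HL^*$ is sound and complete}

Say that a bounded positive formula $P$ \emph{represents} $e$ if, for every $z$:
\begin{itemize}
\item[(R1)] $e$ is true at $z$ if and only if $P$ is true at $(z,c)$ for some $c\in(0,1]$;
\item[(R2)] if $P$ is true at $(z,c)$ and $0<c'\le c\le1$, then $P$ is true at $(z,c')$.
\end{itemize}
The hard case is $\forall x.\,e$, where the slack needed for $e$ may tend to zero as $x$ varies. The compiled formula refutes $\exists x.\,\neg e$ instead, by bounding its violation from below as in~\eqref{eq:not}. Tameness provides one gauge that can serve as this bound for all $z$.

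\begin{lemma}[Correctness of compilation]\label{lem:comp}
\leavevmode
\begin{enumerate}
\item For any gauges and $0\le k\le\infty$, if the terms of $e$ are $k$-regular, then so are those of $e^*$.
\item If $\F$ is tame, there are gauges $\omega_0,\omega_1,\dots$ such that $e^*$ represents $e$ for every formula $e$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:comp}.
\end{proof}

\begin{theorem}[Soundness, completeness and smoothness of $\HL^*$]\label{th:main}
The following are equivalent.
\begin{itemize}
\item[(a)] The signature $\F$ is tame.
\item[(b)] There are gauges, depending only on $\F$, such that for every formula $e$ and every $z$:
\begin{itemize}
\item if $e$ is true at $z$, then $\LL_e(z,c)=0$ for all sufficiently small $c>0$;
\item if $e$ is false at $z$, there is $b>0$ with $\LL_e(z,c)\ge b/c$ for all $c\in(0,1]$.
\end{itemize}
\item[(c)] For every formula $e$ there are $m$ and a continuous real function $G(z,s)$, with $s\in\R^m$, such that $e$ is true at $z$ if and only if $G(z,s)=0$ for some $s$.
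\end{itemize}
Moreover, $\LL_e$ is locally Lipschitz in $(z,c)$. It is $C^k$ if the terms of $e$ are $k$-regular, for $1\le k\le\infty$.
\end{theorem}
\begin{proof}
The last two claims follow from Lemma~\ref{lem:comp}(1) and Theorem~\ref{th:pos}. Appendix~\ref{app:main} derives (b) from (a) using Lemma~\ref{lem:comp}(2). Given (b), the function $G(z,s)=\LL_e(z,1/(1+s^2))$ proves (c). Given (c), every truth set is a projection of a closed set, and so is $\sigma$-compact.
\end{proof}

The lower bound in (b) means that, at fixed weights, a false formula cannot be given arbitrarily small loss by adjusting $c$.

\begin{corollary}[Standard networks]\label{cor:std}
Let $\F$ consist of ReLU, sigmoid, tanh, softplus and the components of softmax. With suitable gauges, $\HL^*$ is sound and complete for all formulae. Every formula is equivalent to one whose loss is $C^\infty$, obtained by adding one existential variable per ReLU unit in each atom.
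\end{corollary}
\begin{proof}
The signature is tame by (E1). Starting with the innermost units, replace each atom $a(\mathrm{ReLU}(t))$ by
\[
\exists y.\ 0\le y\ \land\ t\le y\ \land\ (y\le0\lor y\le t)\ \land\ a(y).
\]
The remaining terms are $\infty$-regular.
\end{proof}

Tameness can fail. For $\F=\{\sin\}$, the formula
\[
\forall u.\forall v.\ \sin u\ne0\lor\sin v\ne0\lor v=0\lor zv\ne u
\]
defines the irrationals, which are not $\sigma$-compact by Baire's theorem. For this signature no continuous DL is sound and complete, even with finitely many extra parameters.

The gauges in Theorem~\ref{th:main} come from a diagonal argument. For a single formula they can be given a closed form.

\begin{proposition}[Closed-form gauges]\label{prop:explicit}
Let $\F$ be definable in $\R_{\exp}$ and fix a formula $e$. Then the conclusions of Theorem~\ref{th:main}(b) hold for $e$ and all $z$ with each gauge of the form $\eta_N(c)=1/\exp_N(1/c)$ for $c>0$. The integer $N\ge1$ depends on $e$ and on the index of the gauge.
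\end{proposition}
\begin{proof}
See Appendix~\ref{app:explicit}.
\end{proof}

\subsection{Logical and Geometric Properties}\label{sec:props}

We recall the properties compared in~\cite{LDL}, several of which originate in~\cite{Varnai}. Commutativity, associativity and idempotence of conjunction have their usual meanings. \emph{Scale invariance} says that multiplying all conjuncts by a positive constant multiplies the conjunction by that constant. \emph{Shadow-lifting} says that all partial derivatives of the conjunction are positive at the points $(a,\dots,a)$ with $a\ne0$. \emph{Weak smoothness} is a weakening of continuous differentiability. \emph{Quantifier commutativity} says that distributing $\forall$ over $\land$, or $\exists$ over $\lor$, leaves the loss unchanged.

Let $\HL^*_{\mathrm{av}}$ be the variant of $\HL^*$ with $M$-ary connectives, in which conjunction is the arithmetic mean and disjunction is the harmonic mean.

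\begin{theorem}[Optimal combinations of properties]\label{th:props}
\leavevmode
\begin{enumerate}
\item $\HL$ and $\HL^*$ are commutative, associative, scale-invariant and shadow-lifting, and have quantifier commutativity.
\item $\HL^*_{\mathrm{av}}$ has the same properties with idempotence in place of associativity, and Theorem~\ref{th:main} holds for it.
\item No conjunction on a nondegenerate real interval is idempotent, associative and shadow-lifting.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:props}.
\end{proof}

Statement~3 is due to V\'arnai and Dimarogonas~\cite{Varnai}. Since \cite{LDL} reports that their argument does not transfer to LDL, we include a proof that uses no continuity assumption. It shows that the single ``no'' in each of the last two columns of Table~\ref{tab} cannot be removed.

\begin{table}[ht]
\centering
\caption{Properties of first-order DLs. The first four columns are as reported in~\cite{LDL}; $\dagger$ marks a result for a fragment. Smoothness in the last two columns is for $\infty$-regular terms (see Corollary~\ref{cor:std} for ReLU), and completeness uses the slack.}
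\label{tab}
\begin{tabular}{|l|c|c|c|c||c|c|}
\hline
 & DL2 & G\"odel & Product & STL & $\HL^*$ & $\HL^*_{\mathrm{av}}$\\ \hline
Weak smoothness & yes$^\dagger$ & no & yes$^\dagger$ & yes & $C^\infty$ & $C^\infty$\\
Shadow-lifting & yes & no & yes & yes & yes & yes\\
Scale invariance & yes & yes & no & yes & yes & yes\\ \hline
Idempotence & no & yes & no & yes & no & yes\\
Commutativity & yes & yes & yes & yes & yes & yes\\
Associativity & yes & yes & yes & no & yes & no\\
Quantifier commutativity & no & yes & no & no & yes & yes\\ \hline
Soundness & yes$^\dagger$ & yes & yes & no & yes & yes\\
Completeness & no & no & no & no & yes & yes\\ \hline
\end{tabular}
\end{table}

\section{Conclusions, Related and Future Work}

\paragraph{Conclusions.}
Soundness, completeness and smoothness can be had together for the whole first-order language of LDL. The price is one real parameter and a tame signature, and both are necessary. Positive formulae need neither.

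\paragraph{Soundness of DLs.}
The loss of DL2 has exactly the right zeros on quantifier-free formulae, but is not smooth~\cite{DL2}. Affeldt et al.\ formalise soundness and the algebraic and analytic properties of the propositional connectives~\cite{Taming,Foundation}. Chalupa et al.\ prove soundness of a non-smooth quantitative semantics for signal first-order logic~\cite{SFO}.

\paragraph{Quantifiers as means.}
Logic Tensor Networks use power means over finite samples~\cite{LTN}. Capucci~\cite{Capucci} proposes integral power means and their harmonic duals as quantifiers, and the algebraic laws of $\HL$ are inherited from these operations. Quantitative Linear Logic supplies a proof theory for the corresponding connectives~\cite{QLL} and has been tested in training~\cite{Flinkow}. Its adequacy theorem relates propositional losses to graded provability. Theorems~\ref{th:pos}--\ref{th:power} relate first-order losses to truth and to worst-case violation.

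\paragraph{Smooth descriptions of sets.}
By a result of Whitney, every closed set is the zero set of some smooth function. That function is built from the set, whereas a DL must build it from the formula. Rvachev's R-functions do so for Boolean combinations~\cite{Shapiro}. Uzun et al.\ give a $C^1$, sound and complete semantics for discrete-time temporal logic~\cite{GMSR}, and this approach has been extended to continuous-time temporal operators~\cite{CT}. Integrals of negative powers are used to approximate distance functions in geometric modelling~\cite{Belyaev}, by the same mechanism that underlies our existential quantifier.

\paragraph{Normal forms over the reals.}
Schaefer and \v{S}tefankovi\v{c}~\cite{SS} use a \L{}ojasiewicz inequality to bound the quantifiers and change the comparisons in sentences about polynomials. Our compilation follows this idea. The gauges replace the powers in that inequality, which lets us treat every tame signature, uniformly in the weights.

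\paragraph{Future work.}
Our theorems concern exact integrals, and we report no experiments. Sampling can miss both witnesses and counterexamples, so an implementation needs its own error analysis. Gradients of $\HL$ are very small near its zeros. Any $C^\infty$ loss that vanishes on a half-line has this feature, and Theorem~\ref{th:power} offers a compromise on positive formulae. We give no bounds on the slack or on the integers in Proposition~\ref{prop:explicit}. Finally, negation and the quantifiers of $\HL^*$ act on formulae before losses are computed, and it would be useful to describe them as operations on the losses themselves.

\appendix

\section{Proof of Regularity of the Interpretation}\label{app:reg}

We first record four facts about the classes $\A(q,k)$.

\medskip\noindent\textbf{Fact 1.} \emph{If $L\in\A(q,k)$, then $L\lesssim1$, $L$ is $C^k$ on the whole space, and the estimate in (A2) holds everywhere.}

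The bound $L\lesssim1$ follows from (A1). Let $G_\alpha$ be $\partial^\alpha L$ on $\{L>0\}$ and $0$ elsewhere. Near a zero $z_0$ of $L$, conditions (A1) and (A2) give $|G_\alpha(z)|\le C|z-z_0|^{q-|\alpha|}$. The exponent is positive for $|\alpha|\le k$, so $G_\alpha$ is continuous at $z_0$. It exceeds $1$ for $|\alpha|<k$, so in that case $G_\alpha$ has derivative zero at $z_0$. By induction on $|\alpha|$, $\partial^\alpha L=G_\alpha$ everywhere.

\medskip\noindent\textbf{Fact 2.} \emph{If $1\le q'\le q$ and $k<q'$, then $\A(q,k)\subseteq\A(q',k)$.}

For (A1), write $L^{1/q'}=(L^{1/q})^{q/q'}$ with $q/q'\ge1$. For (A2), use $L\lesssim1$.

\medskip\noindent\textbf{Fact 3.} \emph{Let $F$ be positive and $C^k$, and let $\lambda$ be a positive function. If $|\partial^\alpha F|\lesssim F\lambda^{|\alpha|}$ for $|\alpha|\le k$, then the same estimates hold with $1/F$ in place of $F$.}

Indeed, $\partial^\alpha(1/F)$ is a fixed linear combination of products $F^{-1}\prod_i(\partial^{\beta_i}F/F)$ with $\sum_i\beta_i=\alpha$. The argument is pointwise, so it is uniform in any further parameters.

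\medskip\noindent\textbf{Fact 4.} \emph{For $p\ge1$ and $k<p$, both $\max(s,0)^p$ and $\kappa$ belong to $\A(p,k)$.}

For the first function this is immediate. For the second, $\kappa(s)^{1/p}=\kappa(ps)$ is Lipschitz. On $s>0$ we have $\kappa^{(j)}(s)=\pi_j(1/s)\kappa(s)$ for a polynomial $\pi_j$, and $\pi_j(1/s)\kappa(s)^{j/p}$ is bounded.

\begin{proof}[Proof of Lemma~\ref{lem:reg}]
By Fact~4 the profile $\phi$ lies in $\A(p,k)$. We prove $L_P\in\A(q,k)$ by induction on $P$; Fact~1 then gives differentiability. Subformulae satisfy the hypothesis of the lemma because their existential dimension is no larger.

\medskip\noindent\textbf{Base Case.} Let $P$ be $t\le0$. Condition (A1) holds by composition. For $1\le|\alpha|\le k$, the derivative $\partial^\alpha\phi(t)$ is a sum of products of one factor $\phi^{(j)}(t)$, with $1\le j\le|\alpha|$, and derivatives of $t$. Since $|t|\lesssim1$ and $\phi(t)\lesssim1$,
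\[
|\phi^{(j)}(t)|\lesssim\phi(t)^{1-j/p}\lesssim\phi(t)^{1-|\alpha|/p}.
\]
This gives (A2).

\medskip\noindent\textbf{Inductive Case 1 ($\land$).} The losses $L_1,L_2$ of the conjuncts lie in $\A(q,k)$ by Fact~2. The function $(L_1+L_2)^{1/q}$ is the $\ell^q$ norm of $(L_1^{1/q},L_2^{1/q})$, which gives (A1). Condition (A2) follows from Fact~1 and $L_i\le L_1+L_2$.

\medskip\noindent\textbf{Inductive Case 2 ($\lor$).} Again $L_1,L_2\in\A(q,k)$. We have $L_P^{1/q}=\psi(L_1^{1/q},L_2^{1/q})$, where $\psi(u,v)=(u^{-q}+v^{-q})^{-1/q}$. This function is continuous on $[0,\infty)^2$. In the interior, its partial derivatives $(\psi/u)^{q+1}$ and $(\psi/v)^{q+1}$ lie in $[0,1]$. So $\psi$ is Lipschitz, and (A1) holds.

On $\{L_P>0\}$ put $\lambda=L_P^{-1/q}$. As $L_i\ge L_P$, we have $|\partial^\alpha L_i|\lesssim L_i\lambda^{|\alpha|}$. Apply Fact~3 to each $L_i$, add the two estimates, and apply Fact~3 to $1/L_1+1/L_2$. The result is $|\partial^\alpha L_P|\lesssim L_P\lambda^{|\alpha|}$, which is (A2).

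\medskip\noindent\textbf{Inductive Case 3 ($\forall$).} Let $L\in\A(q,k)$ be the loss of the body, and put $u=L^{1/q}$. For $|z|,|z'|\le R$, Minkowski's inequality gives
\begin{align*}
|L_P(z)^{1/q}-L_P(z')^{1/q}|&\le\Bigl(\int|u(z,x)-u(z',x)|^q\,d\mu_x\Bigr)^{1/q}\\
&\le C(1+R)^N\Bigl(\int(1+|x|)^{Nq}\,d\mu_x\Bigr)^{1/q}|z-z'|.
\end{align*}
The moments of $\mu_x$ are finite, so (A1) holds. By Fact~1, $L$ and its derivatives of order at most $k$ grow polynomially, so we may differentiate under the integral. For $1\le|\alpha|\le k$ put $\theta=|\alpha|/q\in(0,1)$. H\"older's inequality gives
\begin{align*}
|\partial^\alpha L_P(z)|&\le C(1+|z|)^N\int(1+|x|)^NL(z,x)^{1-\theta}\,d\mu_x\\
&\le C(1+|z|)^N\Bigl(\int(1+|x|)^{N/\theta}\,d\mu_x\Bigr)^{\theta}L_P(z)^{1-\theta},
\end{align*}
which is (A2).

\medskip\noindent\textbf{Inductive Case 4 ($\exists$).} Let the box be $B\subseteq\R^d$. The loss $L$ of the body lies in $\A(q+d,k)$. Put
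\[
u=L^{1/(q+d)},\qquad m(z)=\min_{x\in B}u(z,x),\qquad v=L_P^{1/q}.
\]
We claim that
\begin{equation}\label{eq:key}
v\lesssim m .
\end{equation}
Choose $K=C(1+|z|)^N>0$ bounding both $m(z)$ and the Lipschitz constant of $u(z,\cdot)$ on $B$. Within distance $r$ of a minimiser we have $u\le m+Kr$. By~\eqref{eq:ball},
\[
1/L_P(z)\ge b\,r^d\,(m+Kr)^{-(q+d)}\qquad(0<r\le1).
\]
If $m=0$, letting $r\to0$ gives $L_P(z)=0$. Otherwise, $r=m/K$ gives $L_P(z)\le b^{-1}2^{q+d}K^dm^q$. This proves~\eqref{eq:key}. Also $L_P\ge m^{q+d}$, so $\{L_P>0\}$ is the open set $\{m>0\}$.

To prove (A1), let $|z|,|z'|\le R$. Choose $K_R$, polynomial in $R$, such that $v\le K_Rm$ on this ball and each $u(\cdot,x)$ with $x\in B$ is $K_R$-Lipschitz on it. Put $\delta=K_R|z-z'|$. If $\delta\ge m(z)$, then
\[
v(z')\le K_R\,m(z')\le K_R(m(z)+\delta)\le2K_R\delta .
\]
If $\delta<m(z)$, then $u(z',x)\le(1+\delta/m(z))\,u(z,x)$ for all $x\in B$. The clause for $\exists$ is monotone and positively homogeneous. So with $\gamma=(q+d)/q$ we obtain
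\[
v(z')\le\Bigl(1+\frac{\delta}{m(z)}\Bigr)^{\gamma}v(z)\le v(z)+2^\gamma\frac{\delta\,v(z)}{m(z)}\le v(z)+2^\gamma K_R\delta ,
\]
using $(1+s)^\gamma\le1+2^\gamma s$ for $s\in[0,1]$. In both cases $v(z')-v(z)\le2^\gamma K_R^2|z-z'|$. By symmetry, (A1) holds.

To prove (A2), work on $\{m>0\}$ and put $\lambda=1/v$. By~\eqref{eq:key}, $1/u\le1/m\lesssim\lambda$ uniformly in $x\in B$. Hence
\[
|\partial_z^\alpha L|\lesssim L\,u^{-|\alpha|}\lesssim L\,\lambda^{|\alpha|}
\]
uniformly in $x\in B$. By Fact~3 the same holds with $1/L$ in place of $L$. Since $B$ is compact and $L$ is positive here, we may differentiate under the integral. This shows that $1/L_P$ is $C^k$, with $|\partial^\alpha(1/L_P)|\lesssim\lambda^{|\alpha|}/L_P$. A last use of Fact~3 gives $|\partial^\alpha L_P|\lesssim L_P\lambda^{|\alpha|}=L_P^{1-|\alpha|/q}$.
\end{proof}

\section{Proofs of Soundness and Completeness for Positive Formulae}

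We use the inequalities
\begin{equation}\label{eq:minmax}
\begin{gathered}
\max(a,a')\le a+a'\le2\max(a,a'),\\
\tfrac12\min(a,a')\le(1/a+1/a')^{-1}\le\min(a,a').
\end{gathered}
\end{equation}

\subsection{Proof of Lemma~\ref{lem:zero}}\label{app:zero}

\begin{proof}
Both parts are proved by induction on $P$. For atoms they follow from the definition of a profile and the continuity of terms. For $\land$ and $\lor$ they follow from~\eqref{eq:minmax}. In the quantifier cases, let $P'$ be the body.

\medskip\noindent\textbf{Inductive Case 1 ($\forall$).} If $P$ is false at $z$, then $P'$ is false at some $(z,x_0)$. So $L_{P'}\ge b>0$ on an open neighbourhood $U\times V$ of that point. Then $L_P\ge b\,\mu_x(V)>0$ on $U$. If $P$ is true at $z$, the integrand vanishes on the whole domain of $x$.

\medskip\noindent\textbf{Inductive Case 2 ($\exists$).} If $P$ is false at $z$, then $L_{P'}$ is bounded away from zero near each point of $\{z\}\times B$. By compactness, $L_{P'}\ge b>0$ on $U\times B$ for a neighbourhood $U$ of $z$. So $L_P\ge b$ on $U$.

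If $P$ is true at $z$, then $L_{P'}(z,x_0)=0$ for some $x_0\in B\subseteq\R^d$. In the case of $\HL$, choose $p=d_\exists(P)$. In both cases $q=p-d_\exists(P')\ge d\ge1$. Lemma~\ref{lem:reg} with $k=0$ gives $L_{P'}(z,x)\le C|x-x_0|^q$ on $B$. The density of $\mu_x$ is bounded below, and $\int_B|x-x_0|^{-q}\,dx=\infty$ because $q\ge d$. Hence $L_P(z)=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:quant}}\label{app:quant}

\begin{proof}
We use induction on $P$, for all compact $Z$ at once. Atoms are covered because $\kappa$ is nondecreasing, and connectives by~\eqref{eq:minmax} and $h\le1$.

Let $P$ be a quantifier over $B\subseteq\R^d$ with body $P'$, and apply the induction hypothesis on $Z\times B$. In statement~1 for $\exists$ and statement~2 for $\forall$, the assumed bound holds for $\rho_{P'}(z,x)$ at every $x\in B$. The conclusion then passes through the integral, since $\mu_x$ is a probability measure.

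For the two remaining cases, let $K\ge1$ be a Lipschitz constant of $\rho_{P'}$ on $Z\times B$. Choose $x_0\in B$ with $\rho_{P'}(z,x_0)=\rho_P(z)$, and let $V$ be the part of $B$ within distance $h^2/(2K)$ of $x_0$. By~\eqref{eq:ball}, $\mu_x(V)\ge b(2K)^{-d}h^{2d}$.

\medskip\noindent\textbf{Case 1 (statement 1 for $\forall$).} On $V$ we have $\rho_{P'}\ge h-h^2/2\ge h'$, where $h'=h/(1+h)$. Here $h'\ge h/2$ and $e^{-1/h'}=e^{-1}e^{-1/h}$. So $L_{P'}\ge C_1^{-1}h^{2d_\forall(P')}e^{-1/h}$ on $V$. Integrating over $V$ gives the claim, as $d_\forall(P)=d_\forall(P')+d$.

\medskip\noindent\textbf{Case 2 (statement 2 for $\exists$).} The function $L_P$ is bounded on $Z$, so we may assume $h\le1/2$. On $V$ we have $\rho_{P'}\le h+h^2/2\le h'$, where $h'=h/(1-h)$. Here $h\le h'\le1$ and $e^{-1/h'}=e\cdot e^{-1/h}$. So $1/L_{P'}\ge C_1^{-1}h^{2d_\exists(P')}e^{1/h}$ on $V$. Integrating over $V$ and inverting gives the claim.

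\medskip
Finally, taking $h=\rho_P(z)$ gives $\log(1/L_P)=1/h+O(\log(1/h))$ as $h\downarrow0$. Inverting yields the stated expansion.
\end{proof}

\subsection{Necessity in Theorem~\ref{th:power}}\label{app:power}

\begin{proof}
Let $P$ be $\exists x\in[0,1]^D.\ z+S\le0$, where $S=x_1+\dots+x_D$ and $x$ is uniformly distributed. For $D=0$, let $P$ be the atom $z\le0$.

If $p<D$, then $S^{-p}$ is integrable on $[0,1]^D$. So $L_P(0)>0$, although $P$ is true at $0$.

Now let $p\le D+k$. For $z<0$ the atom holds on a set of positive measure, so $L_P(z)=0$. For $0<z<1$ we have $z+S\le D+1$, and so
\[
1/L_P(z)\le(D+1)^{D+k-p}\int_{[0,\infty)^D}(z+S)^{-(D+k)}\,dx=Cz^{-k},
\]
with $C$ finite because $k\ge1$. Thus $L_P(z)\ge z^k/C$. A $C^k$ function vanishing for $z<0$ is $o(z^k)$ at $0$, so $L_P$ is not $C^k$.
\end{proof}

\section{Proofs of Soundness and Completeness for All Formulae}

\subsection{Existence of Gauges}

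A \emph{test} is a pair $(G,T)$, where $T\subseteq\R^n$ is $\sigma$-compact and $G$ is a continuous function on $\R^n\times(0,1]$ that is positive on $T\times(0,1]$. A gauge $\omega$ \emph{fits} the test if for each $z\in T$ there is $b>0$ with $G(z,c)\ge b\,\omega(c)$ for all $c\in(0,1]$. The following is a version of du Bois-Reymond's classical diagonal argument.

\begin{lemma}\label{lem:gauge}
For any countable family of tests, some gauge fits them all.
\end{lemma}
\begin{proof}
Write each nonempty $T$ as a countable union of nonempty compact sets $K$. Each function $c\mapsto\min_{z\in K}G(z,c)$ is continuous and positive on $(0,1]$. List these functions, together with the constant $1$ and with repetitions allowed, as $m_1,m_2,\dots$. Define
\[
\varepsilon_i=2^{-i}\min\bigl(\{1\}\cup\{m_j(c):j\le i,\ 1/i\le c\le1\}\bigr),\qquad
\omega(c)=\sum_{i\ge1}\varepsilon_i\,\kappa(c-1/i).
\]
We have $0<\varepsilon_i\le2^{-i}$, and each derivative of $\kappa$ is bounded. So the series and all its derivatives converge uniformly, and $\omega$ is a gauge.

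Fix $j$ and $c\in(0,1]$. A term with $i\ge j$ is nonzero only if $c>1/i$, and it is then at most $2^{-i}m_j(c)$. The terms with $i<j$ vanish if $c\le1/j$, and their sum is always at most $1$. Hence
\[
\omega(c)\le\Bigl(1+1\big/\min_{[1/j,1]}m_j\Bigr)\,m_j(c).
\]
Every $z\in T$ lies in one of the sets $K$, so $\omega$ fits every test.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:comp}}\label{app:comp}

\begin{proof}[Proof of Part 1]
Only the operation $t\mapsto t^\sharp$ needs an argument, and we may assume $k<\infty$.

Let $k\ge1$. On $c>0$, each derivative of $t^\sharp$ of order at most $k$ is a linear combination of terms
\[
\kappa^{(i)}(c)\,c^{-j}\,x^\beta\,(\partial^\gamma t)(x/c,c,y),\qquad j\ge0,\quad|\gamma|\le k .
\]
In absolute value, the last factor is $\lesssim(1+1/c)^N$ for some $N$. Also
\[
|\kappa^{(i)}(c)|\,c^{-j}(1+1/c)^N\le C\min(1,c^2).
\]
So each such derivative is $\lesssim\min(1,c^2)$ in absolute value. Its extension by zero is therefore continuous, with derivative zero on the hyperplane $c=0$. Thus $t^\sharp$ is $k$-regular.

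For $k=0$, the product and chain rules for local Lipschitz constants give the same bound for $|t^\sharp|$ and for its local Lipschitz constant on $c>0$. So $t^\sharp$ is continuous, and it is Lipschitz with a constant polynomial in $R$ on the half $c\ge0$ of the ball of radius $R$. It vanishes on the other half, and hence is $0$-regular.
\end{proof}

\begin{proof}[Proof of Part 2]
We first check the individual compilation steps.

\medskip\noindent\textbf{Base Case.} The atom $t\le0$ represents itself, and $t+c\le0$ represents $t<0$.

\medskip\noindent\textbf{Inductive Case 1 ($\land,\lor$).} If $P_i$ represents $e_i$, then $P_1\lor P_2$ represents $e_1\lor e_2$. Likewise $P_1\land P_2$ represents $e_1\land e_2$, since by (R2) the smaller of two slacks serves both conjuncts.

\medskip\noindent\textbf{Inductive Case 2 ($\exists$).} Let $P$ represent $e$. For $c\in(0,1]$, the formula $\Ex_xP$ is true at $(z,c)$ exactly when $P$ is true at $(z,x,c)$ for some $x\in[-1/c,1/c]^d$. This condition implies $\exists x.\,e$ and persists as $c$ decreases. Conversely, a witness for $\exists x.\,e$ satisfies it for all small $c$. So $\Ex_xP$ represents $\exists x.\,e$.

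\medskip\noindent\textbf{Inductive Case 3 ($\forall$).} Let $P$ represent $\exists x.\,\neg e$, and let $T$ be the truth set of $\forall x.\,e$. By (R1),
\begin{equation}\label{eq:T}
z\in T\iff\rho_P(z,c')>0\text{ for all }c'\in(0,1].
\end{equation}
As $\F$ is tame, $(\rho_P,T)$ is a test. We claim that if $\omega$ fits this test, then $\Not_\omega P$ represents $\forall x.\,e$.

Condition (R2) follows from~\eqref{eq:not} and $\omega\ge0$. If $\Not_\omega P$ is true at $(z,c)$ with $c>0$, then $z\in T$ by~\eqref{eq:not} and~\eqref{eq:T}. Conversely, let $z\in T$. For some $b\in(0,1]$ we have $\rho_P(z,c')\ge b\,\omega(c')$ on $(0,1]$. By Part~1 both sides are continuous on $\R$, so the inequality also holds at $c'=0$. By~\eqref{eq:not}, $\Not_\omega P$ is true at $(z,b)$.

\medskip\noindent\textbf{Choice of the gauges.} Every formula arises from one without real constants by fixing the values of some free variables, and this commutes with compilation. So it suffices to treat formulae without real constants. Together with their level assignments, these form a countable set.

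Suppose that $\omega_0,\dots,\omega_{j-1}$ have been chosen so that $e^*$ represents $e$ whenever all levels in $e$ are below $j$. For $j=0$ this holds by the Base Case and Case~1. Consider a formula $\forall x.\,e$ with $\ell(x)=j$. All levels in $\neg e$ are below $j$. So $P=\Ex_x(\neg e)^*$ is already determined, and it represents $\exists x.\,\neg e$ by Case~2. Case~3 then gives one test for each such formula. By Lemma~\ref{lem:gauge}, choose $\omega_j$ to fit them all. The cases above now show, by structural induction, that $e^*$ represents $e$ whenever all levels in $e$ are at most $j$.
\end{proof}

\subsection{Proof that (a) implies (b) in Theorem~\ref{th:main}}\label{app:main}

\begin{proof}
Take $\omega_0,\omega_1,\dots$ from Lemma~\ref{lem:comp}. As before, it suffices to treat the countably many formulae $e$ without real constants. If $e$ is true at $z$, then (R1), (R2) and Theorem~\ref{th:pos} give $L_{e^*}(z,c)=0$ for all small $c>0$.

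Let $T_e$ be the truth set of $\neg e$, which is $\sigma$-compact. By (R1) and Theorem~\ref{th:pos}, $L_{e^*}$ is continuous and is positive on $T_e\times(0,1]$. So $(L_{e^*},T_e)$ is a test, and it does not depend on $\omega_\infty$. Choose $\omega_\infty$ to fit all these tests. For $z\in T_e$ we get $L_{e^*}(z,c)\ge b\,\omega_\infty(c)$ on $(0,1]$, that is, $\LL_e(z,c)\ge b/c$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:explicit}}\label{app:explicit}

\begin{proof}
On $c>0$, each derivative of $\eta_N$ is $\eta_N$ times a polynomial in $1/c,\exp_1(1/c),\dots,\exp_{N-1}(1/c)$. It is therefore bounded and tends to $0$ as $c\downarrow0$. So $\eta_N$, extended by zero, is a gauge.

We claim that if a test $(G,T)$ is definable in $\R_{\exp}$, then $\eta_N$ fits it for all large $N$. By (E1), $T$ is a finite union of definable locally closed sets $T_i$. For $c\in(0,1]$ put
\[
K_c=\bigcup_i\bigl\{z\in\overline{T_i}:|z|\le1/c,\ \operatorname{dist}(z,\overline{T_i}\setminus T_i)\ge c\bigr\},
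\]
where the bar denotes closure and the distance to the empty set is infinite. Each $K_c$ is a compact subset of $T$. Since $\overline{T_i}\setminus T_i$ is closed, every $z\in T$ lies in $K_c$ for all small $c$. The function
\[
m(c)=\min\bigl(\{1\}\cup\{G(z,c):z\in K_c\}\bigr)
\]
is positive and definable. Applying (E2) to $s\mapsto1/m(1/s)$ shows that, for all large $N$, we have $m(c)\ge\eta_N(c)$ for small $c$. So for each $z\in T$ we have $G(z,c)\ge\eta_N(c)$ for small $c$. On the rest of $(0,1]$, the function $G(z,\cdot)$ has a positive lower bound. This proves the claim.

The compilation of $e$ involves finitely many tests $(\rho_P,T)$. Choose the gauges in order of increasing level, as in Appendix~\ref{app:comp}. At each stage the tests are definable, because $\kappa$ and the earlier gauges are. So some $\eta_N$ fits all tests of that level, and $e^*$ represents $e$.

It remains to choose $\omega_\infty$. Take $\eta_N$ fitting the definable test $(\rho_{e^*},T_e)$, where $T_e$ is the truth set of $\neg e$. For $z\in T_e$ there is $b\in(0,1]$ with $\rho_{e^*}(z,c)\ge b/E$, where $E=\exp_N(1/c)$. Theorem~\ref{th:quant}, applied on $\{z\}\times[0,1]$, gives
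\[
L_{e^*}(z,c)\ge C^{-1}(b/E)^{2d_\forall(e^*)}\exp(-E/b)\ge\exp(-\exp E)=\eta_{N+2}(c)
\]
for all small $c$. Hence $\omega_\infty=\eta_{N+2}$ fits $(L_{e^*},T_e)$, and we conclude as in Appendix~\ref{app:main}.
\end{proof}

\section{Proofs of Logical and Geometric Properties}\label{app:props}

\begin{proof}[Proof of Theorem~\ref{th:props}]
\textbf{Statement 1.} Addition is commutative, associative and homogeneous, and its partial derivatives equal $1$ everywhere. Disjunction is addition conjugated by $a\mapsto1/a$, so it too is commutative, associative and positively homogeneous. By homogeneity, the losses $\LL_e$ obey the same clauses for $\land$ and $\lor$ as the losses $L_P$.

Quantifier commutativity in $\HL$ is additivity of the integral, applied to $L_P$ for $\forall$ and to $1/L_P$ for $\exists$. For $\HL^*$, the identity $(P_1\lor P_2)^\sharp=P_1^\sharp\lor P_2^\sharp$ gives the law for $\exists$. With $P_i=(\neg e_i)^*$ we also have
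\[
(\forall x.\,e_1\land e_2)^*=\forall c'\in[0,1].\ \forall x\in[-1,1]^d.\ \overline{P_1^\sharp}\land\overline{P_2^\sharp}.
\]
The gauge here is $\omega_{\ell(x)}$, the same as in $(\forall x.\,e_1)^*$ and $(\forall x.\,e_2)^*$. Additivity of the two integrals gives the law for $\forall$.

\medskip\noindent\textbf{Statement 2.} Both means are symmetric, idempotent and positively homogeneous. The arithmetic mean has partial derivatives $1/M$. The means differ from the iterated connectives of $\HL$ only by the constant factors $1/M$ and $M$. Positive constant factors commute with both quantifiers, and they preserve zeros and membership in $\A(q,k)$. So the proofs of quantifier commutativity and of Theorems~\ref{th:pos} and~\ref{th:main} apply unchanged.

\medskip\noindent\textbf{Statement 3.} Suppose that a binary operation $\odot$ has all three properties. Let $J$ be a nonempty open interval of truth values not containing $0$. For $a\in J$, put $g(y)=a\odot y$. Idempotence and associativity give $g(a)=a$ and $g\circ g=g$. By the chain rule $g'(a)^2=g'(a)$, and shadow-lifting forces $g'(a)=1$. The same holds for $y\mapsto y\odot a$. So for each $a\in J$ there is an integer $n\ge1$ such that
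\[
|a\odot y-y|\le\tfrac13|a-y|\quad\text{and}\quad|y\odot a-y|\le\tfrac13|a-y|
\]
for all $y\in J$ with $|a-y|<1/n$. Some $n$ serves uncountably many points of $J$, and hence two distinct points $a,a'$ at distance less than $1/n$. The first inequality at $a$ and the second at $a'$ give
\[
|a-a'|\le|a\odot a'-a'|+|a\odot a'-a|\le\tfrac23|a-a'|,
\]
a contradiction.
\end{proof}

\end{document}
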